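\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\optz}{\mathrm{OPT}_{\ell_0}}
\newcommand{\opto}{\mathrm{OPT}_{\ell_1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sparse principal subspaces and their $\ell_1$-relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse principal component analysis with a common support asks for $r$ orthonormal loading vectors that together use at most $k\ge r$ features. For $r=1$, replacing the cardinality constraint by an $\ell_1$ constraint changes the optimal value of any semi-norm objective by at most a constant factor. For general $r$, the best known factor was $O(\sqrt{\log r})$. We prove that the factor is below $2.27$ for all $r\le k$, where the $\ell_1$ bound is imposed on every unit combination of the loading vectors. For the explained variance, we show that the worst ratio over all $r$, $k$ and all data is exactly $1+\pi/2$.

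These bounds come from a nearly exact description of the convex hull of the feasible set. Every point of a natural semidefinite relaxation is a mixture of orthonormal frames with at most $k+r-1$ nonzero rows, and the relaxation is within a factor $\sqrt{1+(r-1)/k}$ of the hull. The order $r/k$ is optimal for this relaxation and, unless $\mathrm{P}=\mathrm{NP}$, for every tractable one when $k$ is a fixed multiple of $r$. We also give an explicit unbiased rounding procedure whose output always has operator norm at most one.

\smallskip
\noindent\textbf{Keywords.} Sparse principal component analysis, $\ell_1$-relaxation, Convex hull, Determinantal rounding
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Sparse principal subspaces.}
Let $A$ be the covariance matrix of $n$ features. Principal component analysis (PCA) with $r$ components maximizes the explained variance $\tr(V^\top AV)$ over matrices $V\in\R^{n\times r}$ with orthonormal columns. The resulting subspace usually involves every feature. To obtain one that can be computed from a few features, one solves
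\begin{equation}\label{eq:spca}
\max_V\ \tr(V^\top AV)\quad\text{s.t.}\quad V^\top V=I_r,\quad \|V\|_0\le k,
\end{equation}
where $\|V\|_0$ is the number of nonzero rows of $V$ and $r\le k$. This is known as row-sparse PCA, or sparse PCA with global support~\cite{VL,DMW}. Other convex objectives are also used; an example is the sum of the absolute values of the projected data, which is less sensitive to outliers~\cite{MT}.

\paragraph{The $\ell_1$ constraint for one component.}
For $r=1$, a standard substitute for $\|x\|_0\le k$ is a bound on $\|x\|_1$~\cite{JTU}. Dey, Mazumder, Molinaro and Wang~\cite{DMMW} asked how much the substitute $\|x\|_1\le\sqrt k$ can lose when nothing is assumed about the data. By analyzing the randomized rounding of~\cite{FKKD}, they bounded the loss by $2.95$ for every semi-norm objective and $k\ge15$. The relaxation was later used to compute dual bounds by integer programming~\cite{DMazW}. The best constant for $r=1$ is $\sqrt2$, as follows from the comparison of the $k$-support norm with the elastic net by Argyriou, Foygel and Srebro~\cite{AFS}.

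\paragraph{The $\ell_1$ constraint for several components.}
The corresponding constraint for a subspace is $\|Vx\|_1\le\sqrt k$ for all unit vectors $x$. It was introduced for \eqref{eq:spca} by Dey, Molinaro and Wang~\cite{DMW}. They combined it with an operator-norm bound and a bound on the sum of the row lengths, and proved that the resulting set $\mathcal{CR}1$ is within a factor
\[
2+\max\{6\sqrt{2\pi},\,12\sqrt{\log 50r}\}
\]
of the convex hull of the feasible set of \eqref{eq:spca}. For the explained variance this gives a factor $O(\log r)$. We know of no better bound. The logarithm enters because rows are sampled independently, and the sample is then scaled down by its largest singular value. It was therefore unclear whether the data-independent equivalence of $\ell_0$ and $\ell_1$ persists as the number of components grows.

\paragraph{Our result: a factor that does not depend on the number of components.}
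\emph{We prove that, for all $r\le k$ and every semi-norm objective, the $\ell_1$-relaxation of row-sparse PCA is within a factor $2.27$ of the original problem. For the explained variance, the best universal factor is exactly $1+\pi/2$.} For general semi-norms we determine the best factor asymptotically whenever $r=o(k)$.

The main step concerns the convex hull itself. If $z$ indicates the selected features, then $VV^\top\preceq\Diag(z)$. This is a matrix form of the perspective inequality~\cite{GL}, and Cory-Wright and Pauphilet~\cite{CP} use it as a valid inequality for sparse PCA. For $r=1$ it describes the convex hull exactly~\cite{MPS}. We show that, for every $r$, it describes the hull up to $r-1$ additional features, and also up to a scaling by $\sqrt{1+(r-1)/k}$. Both errors have the right order. We also give an unbiased randomized rounding that needs no scaling of its output. It yields constant-factor relaxations when the support must be independent in a matroid.

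All of these results concern a support common to the $r$ components. They compare optimization problems and do not give an efficient algorithm for \eqref{eq:spca}, since the relaxations still maximize a convex function.

Several of our tools come from earlier work. Passing from the $\ell_1$ constraint to diagonal weights by Grothendieck--Pietsch factorization is an idea of~\cite{DMW}, and the dimension-dependent constant that we use appears in~\cite{BOV}. The dual form of our problem is one of experimental design. Spectral rounding~\cite{ALSW}, applied to that form, would give an error of order $\sqrt{r/k}$ when $k/r$ is large. We reach the order $r/k$, and a statement with no loss in value, by controlling one weighted moment of the spectrum in place of its extremes. This is in the spirit of the fourth-moment proof of the noncommutative Khintchine inequality~\cite{HM}. The random set in our explicit rounding is the regularized determinantal process of Derezi\'nski, Liang and Mahoney~\cite{DLM}, a relative of proportional volume sampling~\cite{NST}. The unbiasedness of least-squares estimators under such sampling goes back to~\cite{DW}. What we add there is a change of variables under which the estimator has a prescribed mean and always satisfies the operator-norm constraint.

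\section{Main results}\label{sec:main}

Throughout, $1\le r\le k\le n$ are integers and $[n]=\{1,\dots,n\}$. The rows of a matrix $V\in\R^{n\times r}$ are written as column vectors $v_1,\dots,v_n$, and likewise for other letters. For $S\subseteq[n]$, the matrix $V_S$ is obtained by setting the rows outside $S$ to zero. A \emph{contraction} is a matrix of operator norm at most one. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $Z=\Diag(z)$.

Let $\Delta_k=\{z\in[0,1]^n:\sum_iz_i\le k\}$. We compare three subsets of $\R^{n\times r}$:
\begin{align*}
\cF_k&=\{V:\ V^\top V=I_r,\ \|V\|_0\le k\},\\
\cP_k&=\{V:\ VV^\top\preceq Z\text{ for some }z\in\Delta_k\},\\
\cL_k&=\{V:\ \|Vx\|_2\le1\text{ and }\|Vx\|_1\le\sqrt k\text{ whenever }\|x\|_2\le1\}.
\end{align*}
The definition of $\cF_k$ is also used for $k>n$. By Schur complements, $VV^\top\preceq Z$ is a linear matrix inequality of order $n+r$ in $(V,z)$, so $\cP_k$ is compact and convex. We will see that $\conv\cF_k\subseteq\cP_k\subseteq\cL_k$. The set $\mathcal{CR}1$ of~\cite{DMW} consists of the matrices in $\cL_k$ that also satisfy $\sum_i\|v_i\|_2\le\sqrt{rk}$.

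As in~\cite{DMMW}, a \emph{semi-norm} is a nonnegative, positively homogeneous, subadditive function. For a semi-norm $\phi$ on $\R^{n\times r}$, put
\[
\optz=\max_{V\in\cF_k}\phi(V),\qquad \opto=\max_{V\in\cL_k}\phi(V).
\]
Problem \eqref{eq:spca} corresponds to $\phi(V)=\|V\|_A:=\sqrt{\tr(V^\top AV)}$ with $A\succeq0$.

Our constants involve a uniformly random unit vector $\theta\in\R^r$. Let
\[
\gamma_r=\E|\langle\theta,e_1\rangle|,\qquad \kappa_r=\frac1{r\gamma_r^2}.
\]
For a standard Gaussian vector $\xi\in\R^r$ we have $\gamma_r\,\E\|\xi\|_2=\sqrt{2/\pi}$. Hence $1\le\kappa_r\le\pi/2$ and $\kappa_r\to\pi/2$. The first values are $\kappa_1=1$, $\kappa_2=\pi^2/8$ and $\kappa_3=4/3$.

\begin{theorem}\label{thm:main}
For all $r\le k\le n$ and every semi-norm $\phi$,
\[
\optz\le\opto\le\sqrt{(1+\kappa_r)\Big(1+\frac{r-1}k\Big)}\cdot\optz\le2.27\cdot\optz .
\]
If $\phi=\|\cdot\|_A$ with $A\succeq0$, then
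\[
\opto^2\le(1+\kappa_r)\,\optz^2\le\Big(1+\frac\pi2\Big)\optz^2 .
\]
\end{theorem}

The upper bounds also hold for the smaller set $\mathcal{CR}1$. They are derived from the following result on $\cP_k$.

\begin{theorem}\label{thm:hull}
For all $r\le k\le n$:
\begin{enumerate}
\item[(a)] $\conv\cF_k\subseteq\cP_k\subseteq\conv\cF_{k+r-1}$;
\item[(b)] $\cP_k\subseteq\sqrt{1+(r-1)/k}\cdot\conv\cF_k$;
\item[(c)] for every $A\succeq0$, the function $\tr(V^\top AV)$ has the same maximum over $\cP_k$ and over $\cF_k$.
\end{enumerate}
\end{theorem}

By (a), for every convex objective, some orthonormal frame on $k+r-1$ features is at least as good as every point of $\cP_k$. Note that $V^\top V=I_r$ consists of $r(r+1)/2$ equations, so the usual argument of counting constraints would allow quadratically many additional features.

Here is the idea behind (a) and (b). Maximizing a linear function $\langle C,V\rangle$ over $\cF_k$ amounts to choosing $k$ rows of $C$ with the largest nuclear norm. Over $\cP_k$, the rows are chosen fractionally. An optimal fractional choice gives a decomposition $\sum_iz_iu_iu_i^\top=I$, and rounding it replaces $I$ by a random matrix $N$. The extreme eigenvalues of $N$ may be far from $1$. However, the objective only requires control of $\tr(W(N-I)^2)$ for a single matrix $W$. The optimality conditions say that all fractional rows have the same length with respect to $W$, and this bounds the weighted variance with no dependence on $n$ and no logarithm.

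That argument depends on the objective. The next procedure does not. It samples rows independently and then adds at most $r$ further rows from a determinantal distribution, whose definition is recalled in Section~\ref{sec:pre}.

\begin{algorithm}[H]
\caption{Unbiased rounding under an operator-norm constraint}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $V\in\R^{n\times r}$ and $z\in[0,1]^n$ with $VV^\top\preceq Z$. Rows with $z_i=0$ vanish and are ignored.
\State Let $G=V^\top Z^{-1}V$, $\ H=\big(I+(I-G)^{1/2}\big)^{-1}$ and $U=Z^{-1}VH$.
\State Form $B\subseteq[n]$ by including each $i$ independently with probability $z_i$.
\State Independently draw a determinantal set $T$ with kernel $K=\frac12Z^{-1/2}VHV^\top Z^{-1/2}$.
\State Let $S=B\cup T$ and output $X=2U_S\,(I+U_S^\top U_S)^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Algorithm~\ref{algo} is well defined. Its output $X$ is always a contraction whose rows outside $S$ vanish, and $\E X=V$. Moreover, $|T|\le r$,
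\[
\E|S|\le\sum_iz_i+\frac r2,\qquad\text{and}\qquad \Pr(i\in S)\le z_i+\frac{\|v_i\|_2^2}{2z_i}\quad\text{whenever }z_i>0 .
\]
\end{theorem}

The last bound holds for each feature separately, so it is useful beyond cardinality constraints. Consider the mixed-integer set and the convex set
\begin{align*}
\cM&=\{(V,z):\ V\text{ is a contraction},\ z\in\{0,1\}^n,\ v_i=0\text{ whenever }z_i=0\},\\
\cQ&=\{(V,z):\ VV^\top\preceq Z,\ \ \|v_i\|_2\le z_i\le1\text{ for all }i\}.
\end{align*}

\begin{corollary}\label{cor:mixed}
We have $\conv\cM\subseteq\cQ$, and the following converses hold.
\begin{enumerate}
\item[(a)] If $(V,z)\in\cQ$ and $z'_i=\min\{1,\frac32z_i\}$ for all $i$, then $(V,z')\in\conv\cM$.
\item[(b)] If $(V,z)\in\cQ$ and $z$ lies in the independence polytope of a matroid on $[n]$, then $V/2.38$ is a convex combination of contractions whose sets of nonzero rows are independent.
\end{enumerate}
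\end{corollary}

Finally, we ask how far these bounds can be improved.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For all $r<k$ and $\epsilon>0$, there are $n$ and a nonzero $A\succeq0$ such that, for $\phi=\|\cdot\|_A$,
\[
\opto^2\ge\Big(1+\kappa_r\,\frac{\sqrt k-\sqrt r}{\sqrt k+\sqrt r}-\epsilon\Big)\optz^2 .
\]
If $2r\le k$, the same bound holds for the relaxation $\mathcal{CR}1$ of the problem with $2r$ components.
\item[(b)] Let $n\ge k+r-1$. If $\cP_k\subseteq\rho\cdot\conv\cF_k$, then $\rho^2\ge1+\frac{r-1}{4k}$. If $\cP_k\subseteq\conv\cF_{k+j}$, then $j\ge\frac{r-1}5$.
\item[(c)] There is an absolute constant $\delta_0>0$ such that, for every fixed integer $t\ge1$, it is NP-hard to approximate $\max_{V\in\cF_k}\langle C,V\rangle$ within a factor $1+\delta_0r/k$ on rational instances with $k=tr$.
\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{thm:main}, the worst ratio $\opto/\optz$ over all $n$ and all semi-norms is $\sqrt{1+\kappa_r}+o(1)$ as $k/r\to\infty$. The supremum of the ratio of explained variances, over all $r$, $k$, $n$ and $A$, is $1+\pi/2$, both for $\cL_k$ and for $\mathcal{CR}1$. By (c), unless $\mathrm P=\mathrm{NP}$, no family of relaxations over which linear functions can be optimized in polynomial time improves the order $r/k$ in Theorem~\ref{thm:hull}(b) in the regime $k=tr$. When $r$ is proportional to $k$, our upper and lower bounds differ by constant factors, and we leave the exact constants open.

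\section{Proofs of Theorems \ref{thm:main} and \ref{thm:hull}}\label{sec:proof}

\subsection{Preliminaries}\label{sec:pre}

For $z\ge0$, the following conditions are equivalent:
\begin{equation}\label{eq:equiv}
\begin{gathered}
VV^\top\preceq Z;\qquad\quad V=Z^{1/2}R\ \text{ for a contraction }R;\\
v_i=0\text{ whenever }z_i=0,\ \text{ and }\sum_{i:\,z_i>0}\frac{v_iv_i^\top}{z_i}\preceq I .
\end{gathered}
\end{equation}
Indeed, each of them forces the rows with $z_i=0$ to vanish. On the remaining rows, each says that $Z^{-1/2}V$ is a contraction.

\begin{lemma}\label{lem:basic}
We have $\conv\cF_k\subseteq\cP_k\subseteq\cL_k$, and every contraction with at most $k$ nonzero rows belongs to $\conv\cF_k$. For $C\in\R^{n\times r}$,
\begin{align*}
f_k(C)&:=\max_{V\in\cF_k}\langle C,V\rangle=\max_{|S|=k}\|C_S\|_*,\\
p_k(C)&:=\max_{V\in\cP_k}\langle C,V\rangle=\max_{z\in\Delta_k}\ \tr\Big(\sum_iz_ic_ic_i^\top\Big)^{1/2}.
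\end{align*}
\end{lemma}

\begin{proof}
A matrix in $\cF_k$ satisfies \eqref{eq:equiv} with $z$ the indicator of its nonzero rows. If $V\in\cP_k$, then $VV^\top\preceq I$, and $\|V^\top s\|_2^2\le s^\top Zs\le k$ for all $s\in\{-1,1\}^n$. Hence $\|Vx\|_1=\max_ss^\top Vx\le\sqrt k\,\|x\|_2$, and $V\in\cL_k$.

Let $X$ be a contraction supported on a set of $k$ rows. Since $k\ge r$, it has a singular value decomposition $X=Q\Lambda R^\top$ in which $Q\in\R^{n\times r}$ has orthonormal columns and is supported on the same rows, and $R$ is orthogonal. The diagonal matrix $\Lambda$ is a convex combination of diagonal sign matrices, so $X\in\conv\cF_k$.

The two formulas now follow from \eqref{eq:equiv} and the duality of the operator and nuclear norms.
\end{proof}

Let $K$ be a symmetric matrix with $0\preceq K\preceq I$, and let $K[R]$ denote its principal submatrix indexed by $R$. There is a random set $T$, called \emph{determinantal with kernel $K$}, such that for every set $R$
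\begin{equation}\label{eq:dpp}
\Pr(R\subseteq T)=\det K[R],\qquad \Pr(R\cap T=\emptyset)=\det(I-K[R]).
\end{equation}
Its size is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$. It can be sampled efficiently from an eigendecomposition of $K$. See~\cite{HKPV} for these facts. We need the following consequence, which uses a construction from survey sampling~\cite{LM}.

\begin{lemma}\label{lem:sample}
Let $J$ be a finite set and let $z\in[0,1]^J$ have integer sum $m$. There is a random vector $\e\in\{0,1\}^J$ with exactly $m$ ones such that, for any vectors $y_i$ in a Euclidean space,
\[
\E\Big\|\sum_{i\in J}(\e_i-z_i)y_i\Big\|^2\le\sum_{i\in J}z_i\|y_i\|^2 .
\]
\end{lemma}

\begin{proof}
The vector $z$ is majorized by a $0/1$ vector with $m$ ones. By the Schur--Horn theorem~\cite{Horn}, it is the diagonal of a real orthogonal projection $K$ of rank $m$. Let $\e$ indicate a determinantal set with kernel $K$. Then $\e$ has $m$ ones and mean $z$. By \eqref{eq:dpp}, its covariance matrix is $Z-(K_{ij}^2)_{i,j}$, which is $\preceq Z$ by the Schur product theorem. Take the inner product of this inequality with the Gram matrix of the $y_i$.
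\end{proof}

\subsection{From the $\ell_1$ Constraint to Diagonal Weights}

\begin{lemma}\label{lem:factor}
$\cL_k\subseteq\sqrt{1+\kappa_r}\cdot\cP_k$.
\end{lemma}

\begin{proof}
Let $V\in\cL_k$. Both programs below are strictly feasible, so semidefinite duality gives
\begin{equation}\label{eq:sdp}
\min\Big\{\sum_ih_i:\ VV^\top\preceq\Diag(h)\Big\}
=\max\big\{\langle VV^\top,Y\rangle:\ Y\succeq0,\ Y_{ii}=1\text{ for all }i\big\}.
\end{equation}
Write an optimal $Y$ as the Gram matrix of unit vectors $y_1,\dots,y_n$. Put $D=\sum_iy_iv_i^\top$ and $R=(D^\top D)^{1/2}\in\R^{r\times r}$. The value of \eqref{eq:sdp} is $\|D\|_F^2$, and
\[
\|D\|_F^2=\sum_iy_i^\top Dv_i\le\sum_i\|Rv_i\|_2=\frac1{\gamma_r}\,\E\|VR\theta\|_1
\le\frac{\sqrt k}{\gamma_r}\,\E\|R\theta\|_2\le\frac{\sqrt k}{\gamma_r\sqrt r}\,\|D\|_F .
\]
Thus there is $h\ge0$ with $VV^\top\preceq\Diag(h)$ and $\sum_ih_i\le\kappa_rk$.

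Let $z_i=\min\{1,h_i/\kappa_r\}$, so that $z\in\Delta_k$. If $h_i=0$, then $v_i=0$. Otherwise $1/z_i\le1+\kappa_r/h_i$. Therefore
\[
\sum_{i:\,z_i>0}\frac{v_iv_i^\top}{z_i}\preceq V^\top V+\kappa_r\sum_{i:\,h_i>0}\frac{v_iv_i^\top}{h_i}\preceq(1+\kappa_r)I,
\]
and the lemma follows from \eqref{eq:equiv}.
\end{proof}

\subsection{Rounding the Optimal Weights}

The next lemma is the core of the proof. One can think of $\mu/2$ as the marginal value of a feature in the relaxation. The lemma implies that rounding costs at most $r-1$ times this value.

\begin{lemma}\label{lem:key}
Let $C\in\R^{n\times r}$ be nonzero and let $w=p_k(C)$. There is $\mu\in[0,w/k]$ such that
\begin{align}
p_{k'}(C)&\le w-\frac\mu2\,(k-k')\qquad\text{for all integers }r\le k'\le k,\label{eq:slope}\\
f_k(C)&\ge w\,\Big(1+\frac{\mu(r-1)}w\Big)^{-1/2}.\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
We may assume that the rows of $C$ span $\R^r$. Otherwise, express them in an orthonormal basis of their span. This preserves the formulas of Lemma~\ref{lem:basic} and decreases $r$, which only strengthens the conclusions.

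\paragraph{Optimality conditions.}
Let $M(z)=\sum_iz_ic_ic_i^\top$ and $g(z)=\tr M(z)^{1/2}$. The function $g$ is concave and nondecreasing. Let $z$ maximize it over $\Delta_k$, with $\sum_iz_i=k$.

The matrix $M(z)$ is positive definite. To see this, let $\bar z=(k/n,\dots,k/n)$, so that $M(\bar z)\succeq\eta I$ for some $\eta>0$. If $M(z)$ had a zero eigenvalue, then
\[
g\big((1-s)z+s\bar z\big)\ge\sqrt{1-s}\;g(z)+\sqrt{s\eta}>g(z)
\]
for small $s>0$, a contradiction. So we can define
\[
W=M(z)^{1/2},\qquad u_i=W^{-1}c_i,\qquad a_i=u_i^\top Wu_i .
\]
These satisfy
\begin{equation}\label{eq:iso}
\sum_iz_iu_iu_i^\top=I,\qquad\sum_iz_ia_i=\tr W=w,\qquad\frac{\partial g}{\partial z_i}(z)=\frac{a_i}2 .
\end{equation}

Let $J=\{i:0<z_i<1\}$. If $J$ is empty, then $f_k(C)=w$ and we take $\mu=0$. Otherwise, let $\mu=a_{i_0}$ for some $i_0\in J$. Moving weight between $i_0$ and another index cannot increase $g$, so
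\begin{equation}\label{eq:kkt}
a_i\ge\mu\ \text{ if }z_i>0,\qquad a_i\le\mu\ \text{ if }z_i<1 .
\end{equation}
In particular $a_i=\mu$ on $J$, and $0\le\mu k\le w$ by \eqref{eq:iso}. For $z'\in\Delta_{k'}$, concavity and \eqref{eq:kkt} give
\[
g(z')\le w+\frac12\sum_ia_i(z_i'-z_i)\le w+\frac\mu2\sum_i(z_i'-z_i)\le w-\frac\mu2(k-k').
\]
This proves \eqref{eq:slope}.

\paragraph{The weighted variance.}
Apply Lemma~\ref{lem:sample} to $(z_i)_{i\in J}$, whose sum is an integer, and put
\[
S=\{i:z_i=1\}\cup\{i\in J:\e_i=1\},\qquad N=\sum_{i\in S}u_iu_i^\top .
\]
Every outcome has $\sum_{i\in J}(\e_i-z_i)=0$. Since $a_i$ is constant on $J$, it follows that
\begin{equation}\label{eq:first}
|S|=k,\qquad\tr(WN)=w,\qquad N-I=\sum_{i\in J}(\e_i-z_i)\Big(u_iu_i^\top-\frac\mu wI\Big).
\end{equation}
Give the symmetric matrices the Euclidean norm defined by $\|Y\|_W^2=\tr(WY^2)$. For $i\in J$,
\[
\Big\|u_iu_i^\top-\frac\mu wI\Big\|_W^2=\mu\|u_i\|_2^2-\frac{\mu^2}w=\mu\Big(\|u_i\|_2^2-\frac{a_i}w\Big).
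\]
The last bracket is nonnegative for every $i\in[n]$, because $W\preceq wI$. So we may extend the sum in Lemma~\ref{lem:sample} from $J$ to $[n]$, and \eqref{eq:iso} yields
\[
\E\|N-I\|_W^2\le\mu\sum_{i=1}^nz_i\Big(\|u_i\|_2^2-\frac{a_i}w\Big)=\mu(r-1).
\]
Fix an outcome with $\|N-I\|_W^2\le\mu(r-1)$. Expanding the square and using \eqref{eq:first}, we obtain
\begin{equation}\label{eq:second}
\tr(WN^2)\le w+\mu(r-1).
\end{equation}

\paragraph{The objective value.}
Since $C_S^\top C_S=WNW$, the matrices $C_S$ and $N^{1/2}W$ have the same singular values. Hence
\[
f_k(C)\ge\|C_S\|_*=\|N^{1/2}W\|_*\ge\tr(WN^{1/2}).
\]
Let $\lambda_j$ be the eigenvalues of $N$, with orthonormal eigenvectors $q_j$, and let $\omega_j=q_j^\top Wq_j>0$. Then $\tr(WN^\alpha)=\sum_j\omega_j\lambda_j^\alpha$ for all $\alpha>0$. H\"older's inequality gives
\[
w=\tr(WN)\le\big(\tr(WN^{1/2})\big)^{2/3}\big(\tr(WN^2)\big)^{1/3}.
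\]
Together with \eqref{eq:second}, this proves \eqref{eq:value}.
\end{proof}

\subsection{Conclusion of the Proof of Theorem \ref{thm:hull}}

An inclusion of compact convex sets is equivalent to the corresponding inequality of support functions. Fix $C\ne0$.

For (b), insert $\mu\le w/k$ in \eqref{eq:value}. This gives $p_k(C)\le\sqrt{1+(r-1)/k}\;f_k(C)$.

For (a), the first inclusion is in Lemma~\ref{lem:basic}. Let $m=k+r-1$. If $m\ge n$, then $\conv\cF_m$ contains every contraction and we are done. Otherwise, apply Lemma~\ref{lem:key} with $m$ in place of $k$, so that $w=p_m(C)$. Using $(1+x)^{-1/2}\ge1-x/2$ and then \eqref{eq:slope}, we get
\[
f_m(C)\ge w-\frac\mu2(r-1)=w-\frac\mu2(m-k)\ge p_k(C).
\]

For (c), let $\Lambda_r(\cdot)$ denote the sum of the $r$ largest eigenvalues. Write $V\in\cP_k$ as $Z^{1/2}R$, with $R$ a contraction and $z\in\Delta_k$. Ky Fan's maximum principle gives
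\[
\tr(V^\top AV)\le\Lambda_r(Z^{1/2}AZ^{1/2})=\Lambda_r(A^{1/2}ZA^{1/2}).
\]
The right-hand side is convex and nondecreasing in $z$. Its maximum over $\Delta_k$ is therefore attained at the indicator of a set $S$ of size $k$. There it equals $\Lambda_r(A[S])$, a value attained in $\cF_k$ by the leading eigenvectors of $A[S]$. The reverse inequality holds because $\cF_k\subseteq\cP_k$. \qed

\subsection{Conclusion of the Proof of Theorem \ref{thm:main}}

Lemmas~\ref{lem:basic} and~\ref{lem:factor} and Theorem~\ref{thm:hull}(b) give
\[
\cF_k\subseteq\cL_k\subseteq\sqrt{(1+\kappa_r)\Big(1+\frac{r-1}k\Big)}\cdot\conv\cF_k .
\]
The factor is less than $\sqrt{2+\pi}<2.27$. Since $\phi$ is convex and positively homogeneous, the first statement follows. The second follows from Lemma~\ref{lem:factor} and Theorem~\ref{thm:hull}(c). \qed

\section{Proof of Theorem \ref{thm:round}}\label{sec:round}

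We may assume that all $z_i$ are positive. By \eqref{eq:equiv}, $0\preceq G\preceq I$. Let $D=(I-G)^{1/2}$, so that $G=I-D^2$ and $H=(I+D)^{-1}$. Then $0\prec H\preceq I$ and
\begin{equation}\label{eq:H}
HG=I-D,\qquad I+U^\top ZU=I+HGH=I+(I-D)(I+D)^{-1}=2H .
\end{equation}
The kernel $K$ is positive semidefinite and has the same nonzero eigenvalues as $\frac12HG=\frac12(I-D)$. There are at most $r$ of them, each at most $\frac12$. So $T$ exists, $|T|\le r$ and $\E|T|\le r/2$, which gives the bound on $\E|S|$. Also,
\[
\Pr(i\in S)\le z_i+K_{ii}=z_i+\frac{v_i^\top Hv_i}{2z_i}\le z_i+\frac{\|v_i\|_2^2}{2z_i}.
\]
The rows of $X$ outside $S$ vanish. Its singular values are $2\sigma/(1+\sigma^2)\le1$, where $\sigma$ ranges over the singular values of $U_S$. It remains to prove that $\E X=V$.

\subsection{The Distribution of the Support}

For $y\in[0,1]^n$, put
\[
N(y)=I+\sum_iy_iu_iu_i^\top,\qquad d(y)=\det N(y).
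\]
By \eqref{eq:H}, $N(z)=2H$. Each $y_i$ multiplies a matrix of rank at most one, so every minor of $N(y)$ is \emph{multi-affine}, that is, affine in each $y_i$ separately. Let $\beta$ have independent Bernoulli coordinates with mean $z$. Then $\E\,\psi(\beta)=\psi(z)$ for every multi-affine function $\psi$.

The following description of $S$ is from~\cite{DLM}. We include a short proof.

\begin{lemma}\label{lem:law}
Let $\e$ be the indicator vector of $S$. For every $y\in\{0,1\}^n$,
\[
\Pr(\e=y)=\frac{d(y)}{d(z)}\,\Pr(\beta=y).
\]
\end{lemma}

\begin{proof}
The right-hand side defines a probability distribution, since $\E\,d(\beta)=d(z)$. Fix $R\subseteq[n]$, and let $z^R$ be $z$ with the coordinates in $R$ set to zero. By multi-affinity, this distribution gives the event that $y$ vanishes on $R$ the probability
\[
\prod_{i\in R}(1-z_i)\cdot\frac{d(z^R)}{d(z)}
=\prod_{i\in R}(1-z_i)\cdot\frac{\det\big(2H-\sum_{i\in R}z_iu_iu_i^\top\big)}{\det(2H)}.
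\]
Since $Z^{1/2}U(2H)^{-1}U^\top Z^{1/2}=K$, Sylvester's determinant identity shows that the last ratio is $\det(I-K[R])$. By \eqref{eq:dpp}, the displayed probability equals $\Pr(B\cap R=\emptyset)\Pr(T\cap R=\emptyset)=\Pr(S\cap R=\emptyset)$. By inclusion--exclusion, these probabilities determine the distribution.
\end{proof}

\subsection{Conclusion of the Proof of Theorem \ref{thm:round}}

The $i$th row of $X$ is $x_i(\e)$, where $x_i(y)=2y_iN(y)^{-1}u_i$. We claim that
\[
d(y)\,x_i(y)=2y_i\adj(N(y))\,u_i
\]
is multi-affine. The entries of the adjugate are signed minors, so they are multi-affine. Moreover, $\adj(N(y))u_i$ does not depend on $y_i$. Indeed, for $M\succ0$ and $t\ge0$,
\[
\det(M+tuu^\top)=(1+t\,u^\top M^{-1}u)\det M,\qquad (M+tuu^\top)^{-1}u=\frac{M^{-1}u}{1+t\,u^\top M^{-1}u},
\]
and the product of these does not depend on $t$. This proves the claim. Lemma~\ref{lem:law} now gives
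\[
\E\,x_i(\e)=\frac{\E[d(\beta)\,x_i(\beta)]}{d(z)}=x_i(z)=2z_i(2H)^{-1}\frac{Hv_i}{z_i}=v_i .
\]
This completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{cor:mixed}]
The set $\cQ$ is convex and contains $\cM$ by \eqref{eq:equiv}. Given $(V,z)\in\cQ$, run Algorithm~\ref{algo}. Since $\|v_i\|_2\le z_i$, Theorem~\ref{thm:round} gives $\Pr(i\in S)\le z_i'$.

For (a), add indices to $S$ at random so that these probabilities become equal to $z_i'$. The matrix $X$ and the indicator of the enlarged set form a random point of $\cM$ with mean $(V,z')$.

For (b), fix $C$ and let $\psi(R)=\|C_R\|_*$ for $R\subseteq[n]$. This function is monotone and submodular, because the log-determinants in
\[
\|C_R\|_*=\frac1\pi\int_0^\infty\log\det\Big(I+s^{-2}\sum_{i\in R}c_ic_i^\top\Big)\,ds
\]
are. Form $S'$ by keeping each element of $S$ independently with probability $\frac23$. Then $\Pr(i\in S')\le z_i$ and
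\[
\E\,\psi(S')\ge\E\langle C,X_{S'}\rangle=\tfrac23\langle C,V\rangle.
\]
We use the following result of~\cite{CCPV}. If $\psi$ is monotone and submodular with $\psi(\emptyset)=0$, and the inclusion probabilities of a random set $S'$ lie in the independence polytope of a matroid, then some independent set $R$ has $\psi(R)\ge(1-1/e)\,\E\,\psi(S')$. Hence some contraction supported on an independent set has inner product at least $\frac23(1-1/e)\langle C,V\rangle$ with $C$. Since $C$ is arbitrary and $\frac32\cdot\frac e{e-1}<2.38$, part (b) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\paragraph{Part (a).}
The example has $r$ heavy rows and many light ones; for $r=1$ it has the shape of the example in~\cite{AFS}. Let $\theta_1,\theta_2,\dots$ be independent uniform unit vectors in $\R^r$. Almost surely, as $m\to\infty$,
\[
\frac1m\sum_{i\le m}\theta_i\theta_i^\top\to\frac1rI,\qquad
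\max_{\|x\|_2=1}\frac1m\sum_{i\le m}|\langle\theta_i,x\rangle|\to\gamma_r .
\]
Both limits follow from the law of large numbers. For the second, convergence is uniform because the averages are $1$-Lipschitz functions on a compact sphere. Fix such a sequence, let $\Theta$ have rows $\theta_1,\dots,\theta_m$, and put $n=r+m\ge k$ and
\[
a=\gamma_r(\sqrt k+\sqrt r),\qquad b=\frac{\sqrt k-\sqrt r}{\gamma_r},\qquad
C=\begin{pmatrix}aI_r\\ \Theta\end{pmatrix},\qquad
V=\begin{pmatrix}I_r\\ \frac bm\Theta\end{pmatrix},\qquad A=CC^\top .
\]
Note that $ab=k-r$ and $a\ge2\gamma_r\sqrt r>1$.

For every unit vector $x$ we have $\|Vx\|_2^2\le1+b^2/m$ and $\|Vx\|_1\le\sqrt r+b\gamma_r+o(1)=\sqrt k+o(1)$, uniformly in $x$. So $(1-o(1))V\in\cL_k$. Since $C^\top V\to(a+b/r)I$,
\[
\opto^2\ge\frac{(ra+b)^2}r-o(1).
\]
On the other hand, a contraction $X$ supported on a set $S$ of $k$ rows satisfies
\begin{equation}\label{eq:upper}
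\tr(X^\top AX)=\|C_S^\top X\|_F^2\le\|C_S\|_F^2\le ra^2+k-r=a(ra+b).
\end{equation}
The ratio is therefore at least
\[
1+\frac b{ra}-o(1)=1+\kappa_r\,\frac{\sqrt k-\sqrt r}{\sqrt k+\sqrt r}-o(1).
\]

For $\mathcal{CR}1$, append $r$ zero columns to $V$. Because $1\le\kappa_r\le2$,
\[
\sum_i\|v_i\|_2=r+\sqrt{\kappa_rr}\,(\sqrt k-\sqrt r)\le\sqrt{2rk}.
\]
So the additional constraint holds for $2r$ components. The bound \eqref{eq:upper} does not depend on the number of columns of $X$, and we obtain the same ratio.

\paragraph{Part (b).}
Let $q=4k-r+1$ and $b=\sqrt{q-(r-1)}$. Let the rows of $C$ be $e_1,\dots,e_{r-1}$, followed by $k$ copies of $be_r$ and then by zero rows. Give weight $k/q$ to each of the first $r-1$ rows and weight $b^2/q$ to each of the next $k$. These weights lie in $\Delta_k$, so
\[
p_k(C)\ge(r-1+b^2)\sqrt{k/q}=\sqrt{kq}.
\]
A set with $s$ rows of the first kind and $s'$ of the second has nuclear norm $s+b\sqrt{s'}\le s+s'+b^2/4$. Hence
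\[
f_{k+j}(C)\le k+j+\frac{b^2}4=\frac q2+j .
\]
Taking $j=0$ gives $\rho^2\ge4k/q\ge1+\frac{r-1}{4k}$. If $\cP_k\subseteq\conv\cF_{k+j}$, then, using $q\ge3k$,
\[
j\ge\sqrt{kq}-\frac q2=\frac{(r-1)\sqrt q}{2(2\sqrt k+\sqrt q)}\ge\frac{\sqrt3\,(r-1)}{2(2+\sqrt3)}\ge\frac{r-1}5 .
\]

\paragraph{Part (c).}
An instance of three-dimensional matching consists of three disjoint sets of size $q$ and a family of triples, each containing one element of each set. Let $\nu$ be the largest number of pairwise disjoint triples. Petrank~\cite{Petrank} proved that, for an absolute constant $\delta>0$, it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\delta)q$.

Put $r=3q+1$, $k=tr$ and $\eta=2\sqrt3-2-\sqrt2>0$. Choose a rational $b$ of polynomial bit length such that
\[
\lambda:=\frac b{2\sqrt{k-q}}\in\Big[\sqrt3-\frac\eta2,\ \sqrt3-\frac\eta4\Big].
\]
The rows of $C$ are the indicator vectors of the triples, placed in the first $3q$ coordinates, and $k$ copies of $be_r$. The two kinds of rows are orthogonal, so their nuclear norms add.

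One triple has nuclear norm $\sqrt3$. Two distinct intersecting triples have nuclear norm $2+\sqrt2$ or $1+\sqrt5$, and both numbers are at most $2\sqrt3-\eta$. Given $s$ triples, remove intersecting pairs until the remaining triples are disjoint. At least $(s-\nu)/2$ pairs are removed. By the triangle inequality, the $s$ triples have nuclear norm at most
\[
\sqrt3\,s-\frac\eta2\max\{s-\nu,0\}\le\lambda s+(\sqrt3-\lambda)\nu .
\]
By concavity, the other $k-s$ selected rows contribute $b\sqrt{k-s}\le b\sqrt{k-q}+\lambda(q-s)$. With $f^*=b\sqrt{k-q}+\sqrt3\,q$, we obtain
\[
f_k(C)\le f^*-(\sqrt3-\lambda)(q-\nu).
\]
If $\nu=q$, a perfect matching together with $k-q$ copies of $be_r$ attains $f^*$. If $\nu\le(1-\delta)q$, then $f_k(C)\le f^*-\eta\delta q/4$. Since $f^*\le2\sqrt3\,k$ and $q\ge r/4$, the two cases differ by a factor of at least $1+\frac{\eta\delta}{32\sqrt3}\cdot\frac rk$. Taking $\delta_0=\eta\delta/200$ completes the proof. \qed

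\end{document}
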